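# Shared Suppliers and Fragility: How Many Firms Make a Precipice?

Claude

*Autonomous unpublished manuscript*

*In the model of Elliott, Golub, and Leduc (2022), the network upstream of a firm is a tree, and the reliability of deep production jumps at a critical relationship strength. We ask how many distinct suppliers this jump needs. Firms are matched at random across finite, polynomially growing tiers, and the product graph is strongly connected and aperiodic. We give an integral test on the Herfindahl index $H_t$ of the tier $t$ steps upstream. The boundary lies at $1/H_t\sim c_*t^3\log\log t$, with $c_*$ explicit. If $1/H_t$ grows like a power below three, reliability is infinitely differentiable and its slope is bounded uniformly in depth. When every product uses all products, a designed network is equally smooth and, in the deep limit, at least as reliable as the tree at every strength.* (*JEL* D21, D85, L14)

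A carmaker that buys brakes from two suppliers may discover that both depend on the same resin plant. Some such overlap is a matter of arithmetic. Suppose each firm needs two inputs and keeps two potential suppliers of each. A supply base without overlap then has more than a million firms in its tenth tier, and more than a trillion in its twentieth.

Elliott, Golub, and Leduc (2022), henceforth EGL, show that deep production with several essential inputs has a *precipice*. When the probability that a supply relationship works falls past a critical value, the probability of producing drops from a positive level to zero. Their theory of equilibrium fragility is built on this jump, which they trace to complexity, depth, and failure-prone sourcing. Their model also has a fourth ingredient. Suppliers are drawn from a continuum, so nobody appears twice in a firm's supply base. We keep the first three ingredients and ask how much of the fourth is needed.

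In our model, each tier upstream of a final producer contains finitely many firms, and every firm draws its suppliers at random from the next tier. All relationships have the same strength. We assume that tiers grow polynomially and that the graph of input requirements is strongly connected and aperiodic. The relevant statistic of tier $t$ is a Herfindahl index $H_t$, whose reciprocal is the effective number of firms there.

We find that sharing leaves the critical strength unchanged but determines whether reliability jumps there. Theorem 1 gives a test, which is necessary and sufficient when $t^3H_t$ is nonincreasing. For an explicit constant $c_*$, there is a precipice exactly when

$$\sum_t\frac1t\exp\Big(-\frac1{c_*t^3H_t}\Big)<\infty .$$

A precipice thus needs far fewer firms than a tree contains, but cubic growth is not enough. Theorem 2 shows that, at any power below three, the response of reliability to an aggregate shock is bounded by a constant multiple of the shock, however deep production is.

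In these random networks the jump disappears because idiosyncratic failures have already destroyed production near the critical strength. Theorem 3 shows that this cost can be avoided. When every product uses all products, we build a network with bounded amplification whose deep-limit reliability is at least that of the tree at every strength. Proposition 2 bounds what any such design can achieve.

Section I presents the model, and Sections II and III the results. Section IV discusses earlier work, and Section V concludes. Proofs are in the Appendix.

## I. Model: A Supply Network with Finite Tiers

### A. *Nodes: Products and Tiers*

Fix integers $m,n\ge2$. There is a finite set $\mathcal I$ of products. Product $i$ requires a set $I(i)$ of $m$ inputs, which may include $i$. Let $P_{ij}=1/m$ if $j\in I(i)$, and $P_{ij}=0$ otherwise. We assume that $P$ is irreducible and aperiodic. Its stationary distribution $\pi$ measures the centrality of each product.

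Tier 0 consists of one final producer. Tier $t\ge1$ contains $N_{t,i}$ producers of product $i$, divided into $n$ equal, nonempty *pools*. Assign each of these firms the share $\pi_i/N_{t,i}$. The Herfindahl index of the tier is

$$H_t=\sum_{i\in\mathcal I}\frac{\pi_i^2}{N_{t,i}}.$$

If $N_{t,i}$ is proportional to $\pi_i$, then $1/H_t$ is the number of firms in the tier. We maintain the following assumption.

**Property A:** Tier sizes are bounded by a polynomial in $t$, and $H_t=t^{-\alpha+o(1)}$ for some $\alpha>0$.

### B. *Links and Functional Firms*

For each required input, a firm in tier $t$ draws one potential supplier from each of that input's pools in tier $t+1$. Draws are uniform and independent. The pools ensure that a firm's $n$ potential suppliers are distinct. Call the resulting network $\mathcal G$. Each link is operational independently with probability $x$, the *relationship strength*.

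At *depth* $d$, all firms in tier $d$ are functional. A firm further downstream is functional if, for each input, it has an operational link to a functional supplier. Let $\rho_d^{\mathcal G}(x)$ be the probability that the final producer is functional given $\mathcal G$, and let $\rho_d=\mathbb E\rho_d^{\mathcal G}$. These *reliability* functions are nondecreasing in $x$ and nonincreasing in $d$. Their limits are $\rho_\infty^{\mathcal G}$ and $\rho_\infty$.

### C. *The Benchmark without Sharing*

Put $F(z)=(1-(1-z)^n)^m$. In a tree, a firm whose suppliers have reliability $r$ has reliability $\mathcal R_x(r)=F(xr)$. Let $z_c$ maximize $F(z)/z$, and set

$$r_c=F(z_c),\qquad x_c=z_c/r_c<1.$$

For $x\ge x_c$, let $r(x)\ge r_c$ be the largest fixed point of $\mathcal R_x$. The deep limit $\rho^{\rm tree}(x)$ is zero for $x<x_c$ and equals $r(x)$ otherwise. This is EGL's precipice. We will need three more constants:

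$$a=-\tfrac12\mathcal R_{x_c}''(r_c)>0,\qquad \sigma^2=r_c(1-r_c),\qquad c_*=3a^2\sigma^2 .$$

For $m=n=2$, we have $x_c=27/32$, $r_c=64/81$, and $c_*=459/1024$.

## II. Reliability with Shared Suppliers

### A. *A Test for a Discontinuity*

Our first result locates the only place where reliability can jump.

PROPOSITION 1: *The function $\rho_\infty$ vanishes on $[0,x_c)$. It is positive and infinitely differentiable on $(x_c,1]$. The same holds for $\rho_\infty^{\mathcal G}$ almost surely.*

We therefore say that there is a precipice if $\rho_\infty(x_c)>0$. Define the normalized width of tier $t$ by

$$L_t=\frac1{c_*t^3H_t}.$$

THEOREM 1: *Let $(\ell_t)$ be a nondecreasing sequence.*

(*i*) *If $L_t\ge\ell_t$ for all large $t$ and $\sum_te^{-\ell_t}/t<\infty$, then $\rho_\infty(x_c)>0$.*

(*ii*) *If $L_t\le\ell_t$ for all large $t$ and $\sum_te^{-\ell_t}/t=\infty$, then $\rho_\infty$ is continuous on $[0,1]$.*

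*Both conclusions also hold for $\rho_\infty^{\mathcal G}$ almost surely. In particular, if $L_t$ stays within a bounded distance of a nondecreasing sequence, there is a precipice if and only if $\sum_te^{-L_t}/t<\infty$.*

For example, suppose $1/H_t\sim b\,t^3\log\log t$. There is a precipice if $b>c_*$ and none if $b<c_*$.

The product graph enters the test only through $H_t$. Since $H_t\ge\pi_i^2/N_{t,i}$, a single product with $O(t^3)$ producers per tier removes the precipice for every final good.

### B. *Why the Boundary Is Nearly Cubic*

Here is the heuristic behind the proof. At $x=x_c$, let $u_t$ be the excess over $r_c$ of the centrality-weighted share of functional firms in tier $t$. Approximately,

$$u_t=u_{t+1}-au_{t+1}^2+\sigma\sqrt{H_t}\,Z_t,$$

with $Z_t$ standard normal. An excess wears off as we move downstream, while a shortfall feeds on itself. A shortfall of $1/(at)$ takes about $t$ tiers to become a collapse, which is just the distance left to the final producer. Over $t$ tiers, idiosyncratic failures add up to a fluctuation of order $\sqrt{tH_t}$. The two are comparable when $1/H_t$ is of order $t^3$.

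To find the constant, put $y_t=1+atu_t$ and count tiers on a logarithmic scale. Then $y$ has drift $y-y^2$ and variance rate $1/(3L_t)$. It rests in a well at $y=1$, and production collapses if it escapes past $y=0$. The classical rate of escape is of order $e^{-L_t}$ (Kramers 1940). The series in Theorem 1 adds up these hazards.

## III. Supply Networks without Fragility

### A. *Bounded Amplification*

A continuous function can still have an infinite slope. Below the cubic boundary, this does not happen.

THEOREM 2: *Suppose $\alpha<3$. Then $\rho_\infty$ is infinitely differentiable on $[0,1]$, and for every $j\ge1$,*

$$\sup_d\ \sup_{x\in[0,1]}\big|\rho_d^{(j)}(x)\big|<\infty .$$

*The same holds for $\rho_\infty^{\mathcal G}$ and $(\rho_d^{\mathcal G})$ almost surely.*

Because the result holds network by network, the smoothness does not come from averaging jumps located at different strengths. All derivatives of $\rho_\infty$ vanish at $x_c$, where the tree's marginal return to strength is infinite.

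To connect this with fragility, consider a continuum of final producers with independent supply networks and depths distributed as $\mu$. Aggregate reliability is $\rho(x,\mu)=\sum_d\mu(d)\rho_d(x)$. Following EGL's Definition 2, call a sequence $(x_\tau,\mu_\tau)$ *fragile* if $\rho(x_\tau-\epsilon,\mu_\tau)\to0$ for every $\epsilon>0$, with negative strengths read as zero.

COROLLARY 1: *Suppose $\rho_\infty$ is continuous. The loss $\rho(x,\mu)-\rho(x-\epsilon,\mu)$ tends to zero with $\epsilon$, uniformly in $x$ and $\mu$. It is $O(\epsilon)$ if $\alpha<3$. Hence no sequence whose reliability stays bounded away from zero is fragile.*

Indeed, $\rho_d\to\rho_\infty$ uniformly by Dini's theorem, so the $\rho_d$ are equicontinuous. The rate comes from Theorem 2. The corollary holds however the common strength is chosen, so it covers the symmetric equilibria of any investment game on these networks.

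### B. *Removing the Precipice without Losing Reliability*

Just above $x_c$, the networks of Theorem 2 are much less reliable than the tree. We now allow links to be designed. A *tiered network* is any fixed network in which every firm has, for each input, $n$ distinct potential suppliers in the next tier.

THEOREM 3: *Suppose there are $m$ products and each requires all $m$. There is a tiered network $\mathcal G$, with linearly growing tiers, such that:*

(*i*) *$\rho_\infty^{\mathcal G}\ge\rho^{\rm tree}$ on $[0,1]$, with strict inequality on $[x_c-\epsilon,1)$ for some $\epsilon>0$;*

(*ii*) *$\rho_\infty^{\mathcal G}$ is infinitely differentiable, and each derivative of $\rho_d^{\mathcal G}$ is bounded uniformly in $x$ and $d$.*

The construction uses sharing twice. First, suppliers of complementary inputs are given common sources. Their failures then tend to coincide, which helps a customer who needs both and lowers the critical strength. Second, narrow tiers far upstream smooth the transition at the new critical strength.

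The room gained by the first step is limited under any design.

PROPOSITION 2: *Let $\beta=mx_c^2/(2(1-x_c)^2)$. In every tiered network, $\rho_\infty^{\mathcal G}(x)=0$ for $x<x_c/(1+\beta)$. For fixed $m$, $\beta=O(n^{-2})$.*

So a deep network that matches the tree at $x_c$ loses all its output after a proportional shock of size $O(n^{-2})$. With extensive multisourcing, the curve in Theorem 3 is necessarily steep.

## IV. Related Literature

The production technology, the recursion $\mathcal R_x$, and the notion of fragility are EGL's. Ang, Iancu, and Swinney (2017) and Bimpikis, Fearing, and Tahbaz-Salehi (2018) study sourcing incentives with overlapping suppliers in short chains. Titton (2024) studies endogenous multisourcing under correlated upstream risk. Papachristou, Rahimian, and Azadegan (2023) relate resilience to the architecture of finite production networks. Our question is instead which growth rates preserve the discontinuity.

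The benefit of aligning failures among complements appears in Kremer (1993) and Levine (2012). Sums of squared shares govern aggregate volatility in Gabaix (2011) and Acemoglu et al. (2012). Here such a sum decides whether the transition is continuous.

The closest mathematical work has two strands. Makur, Mossel, and Polyanskiy (2020) study noisy Boolean recursions on random layered graphs. They show that logarithmically growing layers can transmit a bit when noise is strictly below a threshold. We use their device of tracking layer averages, and Proposition 1 is in the same spirit. Our main results concern the threshold itself.

Pemantle (1991) and Karatapanis (2021) ask when a scalar process with vanishing noise converges to a degenerate fixed point. For quadratic drift, Karatapanis's critical exponent corresponds, after a time change, to noise of variance $t^{-3}$. The power three is thus anticipated there. Our process is multidimensional and runs toward increasing noise. Theorem 1 locates the boundary within the critical power, and Theorem 2 controls the dependence on $x$.

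The proofs also adapt three classical tools. These are the link between Riccati equations and quadratic forms, the second-moment method for Gaussian extremes, and Bernstein's method of deducing smoothness from polynomial approximation.

## V. Concluding Discussions

Complexity, depth, and risky sourcing do not by themselves imply a precipice. Networks in which every firm has the same number of inputs, suppliers, and equally strong relationships can have either a jump or a smooth transition. A firm's own sourcing data cannot distinguish these cases, because the difference lies in concentration far upstream.

Our results concern large depths, and the bounds in Theorems 2 and 3 may be large. We have also held relationship strength equal across firms. We have not determined how firms would invest if they knew their tier, or which suppliers they would choose to share.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line and do not depend on the tier or depth. A quantity is *negligible* in $t$ if it is $O(t^{-j})$ for every $j$. We write $\|\cdot\|$ for the maximum norm.

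### A. *The Chain of Functional Shares*

Let $\mathcal S$ be the set of pools $s=(i,k)$. Put $M_{t,s}=N_{t,i}/n$ and $\nu_s=\pi_i/n$. Then $H_t=\sum_s\nu_s^2/M_{t,s}$, so $M_{t,s}\ge c/H_t$.

Let $X_{t,s}$ be the functional share of pool $s$ in tier $t$, with $X_d=\mathbf 1$. Given everything upstream, the counts $M_{t,s}X_{t,s}$ are independent binomials with success probabilities $\Phi_s(X_{t+1})$, where

$$\Phi_{(i,k)}(X)=\prod_{j\in I(i)}\Big[1-\prod_{k'=1}^n\big(1-xX_{(j,k')}\big)\Big].$$

The chain runs toward smaller $t$, and "first" refers to this order. It has three properties.

**(F1)** $\Phi$ is polynomial and nondecreasing in $(x,X)$. We have $\Phi(r\mathbf 1)=\mathcal R_x(r)\mathbf 1$ and $D\Phi(r\mathbf 1)=\mathcal R_x'(r)Q$. Here $Q$ is an irreducible aperiodic stochastic matrix with stationary distribution $\nu$. Also $\mathcal R_x(r)\le Cr^2$.

**(F2)** $\mathcal R_{x_c}(r)\le r$, with equality exactly at $0$ and $r_c\in(0,1)$. At $(x_c,r_c)$, we have $\partial_x\mathcal R>0$ and $\partial_r^2\mathcal R<0$.

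**(F3)** For $x\ge x_c$, we have $\mathcal R_x'\le1-c(x-x_c)$ on $[r(x),1]$.

For (F1), take $Q_{(i,k),(j,k')}=P_{ij}/n$. For the others, note that the elasticity

$$\mathcal E(z)=\frac{zF'(z)}{F(z)}=\frac{mn}{\sum_{j=0}^{n-1}(1-z)^{-j}}$$

falls from $m$ to $0$, with negative derivative on $(0,1)$. So $F(z)/z$ is strictly unimodal, $\mathcal E(z_c)=1$, and $F''(z_c)=\mathcal E'(z_c)F(z_c)/z_c<0$. This gives (F2) and the continuity of $r(x)$ on $[x_c,1]$. For $r\ge r(x)$,

$$\mathcal R_x'(r)=\mathcal E(xr)\mathcal R_x(r)/r\le\mathcal E(xr)\le\mathcal E(xr_c),\tag{1}$$

which gives (F3). Lemmas 1–4 and 6, and the proof of Theorem 2, use $\Phi$ only through (F1)–(F3).

Let $\xi_t=X_t-\Phi(X_{t+1})$. Call tier $t$ *quiet* if $\|\xi_t\|\le\sqrt{H_t}\log t$. By Hoeffding's inequality, the conditional probability that it is not quiet is at most $Ce^{-c\log^2t}$.

Say that the *block* $[T,d]$ *fails* if $X_T=0$ at depth $d$. Failure makes the final producer nonfunctional at all depths of at least $d$. It depends only on the links of firms in tiers $T,\dots,d-1$, so nonoverlapping blocks fail independently.

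At $x=x_c$, write $\mathcal R=\mathcal R_{x_c}$ and

$$u_t=\nu\cdot X_t-r_c,\qquad w_t=X_t-(r_c+u_t)\mathbf 1 .$$

Expand $\Phi$ around the diagonal. Since $\nu Qw_{t+1}=0$,

$$u_t=\mathcal R(r_c+u_{t+1})-r_c+\zeta_t,\qquad \zeta_t=\nu\cdot\xi_t+O(\|w_{t+1}\|^2).\tag{2}$$

LEMMA 1: *Let $x=x_c$. There is $\eta_0>0$ such that the following holds for each $\delta\in(0,\alpha/2)$, all large $t$, and all $d\ge t$. If tiers $t,\dots,d-1$ are quiet and $u_{t+1},\dots,u_d\ge-\eta_0$, then $\|w_t\|\le t^{-\alpha/2+\delta}$.*

PROOF: The same expansion gives

$$w_t=\mathcal R'(r_c+u_{t+1})Qw_{t+1}+O(\|w_{t+1}\|^2+\|\xi_t\|).$$

The matrix $Q$ is a strict contraction in some norm on $\{w:\nu\cdot w=0\}$. By (F3), for small $\eta_0$ so is $\mathcal R'(r)Q$, uniformly over $r\ge r_c-\eta_0$. Quiet tiers have $\|\xi_t\|\le t^{-\alpha/2+o(1)}$. Induction from $w_d=0$ bounds that norm of $w_t$ by $t^{-\alpha/2+\delta/2}$. Equivalence of norms finishes the proof. ∎

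LEMMA 2: *Let $x=x_c$, $\eta=T^{-\alpha/10}$, and $J=\lceil T^{\alpha/4}\rceil$. Outside an event of probability negligible in $T$, uniformly in $d$, tiers $T,\dots,d-1$ are quiet and:*

(*a*) *$u_t\le\eta$ for $T\le t\le d-J$;*

(*b*) *if $X_T\ne0$, then $u_t\ge-\eta$ for $T+J\le t\le d$.*

PROOF: We may assume that these tiers are quiet, so $\|\xi_t\|=o(\eta^2)$. By (F1) and (F2),

$$\max X_t\le\mathcal R(\max X_{t+1})+\|\xi_t\|,\qquad r-\mathcal R(r)\ge c\,r(r-r_c)^2 .$$

So $\max X$ falls by at least $c\eta^2$ per tier until it is below $r_c+\eta$, and then stays there. Since $\eta^{-2}=o(J)$, part (a) follows.

For (b), fix $r_0\in(0,r_c)$ such that $\sum_s\Phi_s(X)\le\frac12\sum_sX_s$ whenever $\max X\le r_0$. Suppose $u_t<-\eta$ for some $t\ge T+J$. At the first such tier, Lemma 1 gives $\max X_t\le r_c-\eta/2$. Within $O(\eta^{-2})$ more tiers, $\max X$ falls below $r_0$ and stays there.

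Thus the event $B$ that $\max X_t\le r_0$ for all $T<t\le T+J/2$ occurs. Iterating conditional expectations gives

$$\mathbb E\Big[\mathbf 1_B\sum_sX_{T,s}\Big]\le C2^{-J/2}.$$

A nonzero $X_{T,s}$ is at least $1/M_{T,s}$. By Property A, $\Pr(B,\ X_T\ne0)$ is negligible. ∎

### B. *Proof of Proposition 1*

LEMMA 3: *Let $\gamma=\min(\alpha,1)/10$. Then $\rho_d(x)-\rho_{d+1}(x)$ is negligible in $d$, uniformly over $x\ge x_c+d^{-\gamma}$.*

PROOF: Let $\epsilon$ be small and $x\ge x_c+\epsilon$. By (F3) and the boundedness of $\mathcal R_x''$, we have $\mathcal R_x'\le1-c\epsilon$ on $[r(x)-c\epsilon,1]$. Also $\mathcal R_x(\min X)\le\Phi_s(X)\le\mathcal R_x(\max X)$. So if $\|\xi\|\le\epsilon^3$ in tiers $t,\dots,d-1$, induction gives

$$-C\epsilon^2\le X_{t,s}-r(x)\le C\epsilon^2+(1-c\epsilon)^{d-t}.\tag{3}$$

The constants here do not depend on pool sizes.

Take $\epsilon=d^{-\gamma}$. Let $X\ge X'$ be the chains at depths $d$ and $d+1$ on the same realized network. By Hoeffding's inequality and (3), outside a negligible event both lie within $C\epsilon^2$ of $r(x)\mathbf 1$ for $d/4\le t\le d/2$.

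On that cube, $D\Phi$ is bounded entrywise by a fixed matrix with row sums at most $1-c\epsilon$. Hence, in this range, $\Delta_t=\max_s\mathbb E(X_{t,s}-X'_{t,s})$ is at most $(1-c\epsilon)\Delta_{t+1}$ plus a negligible term. So $\Delta_{\lceil d/4\rceil}$ is negligible.

By Property A, the two nested sets of functional firms in tier $\lceil d/4\rceil$ differ with negligible probability. When they coincide, the final producer has the same status at both depths. ∎

LEMMA 4: *Suppose $\rho_d-\rho_{d+1}$ is uniformly negligible on a closed interval $I$ of positive length. Then $\rho_d$, and almost surely $\rho_d^{\mathcal G}$, converge uniformly on $I$ together with all derivatives.*

PROOF: The function $p=\rho_d^{\mathcal G}-\rho_{d+1}^{\mathcal G}$ is a nonnegative polynomial on $I$. Its degree is at most the number $K$ of links involved, which is polynomial in $d$.

Markov's inequality for polynomials (DeVore and Lorentz 1993, chapter 4) states that $\sup_I|p'|\le2K^2|I|^{-1}\sup_I|p|$. Thus $p$ is at least half its maximum on an interval of length $|I|/(4K^2)$, and $\sup_Ip\le8K^2|I|^{-1}\int_Ip$.

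Applying Markov's inequality $j$ times and taking expectations shows that $\mathbb E\sup_I|p^{(j)}|$ is negligible. These suprema are therefore summable over $d$, in mean and almost surely. ∎

LEMMA 5: *Let $x>0$. If $\inf_{d>T}\Pr(\min X_T\ge z_c)\to1$ as $T\to\infty$, then $\rho_\infty^{\mathcal G}(x)>0$ almost surely.*

PROOF: Let $B_T$ be the event that the final producer would be functional at every depth if all links of firms in tiers $0,\dots,T-1$ were operational. There are finitely many such links, so $\Pr(B_T\mid\mathcal G)>0$ implies $\rho_\infty^{\mathcal G}(x)>0$. It suffices to show that $\Pr(B_T)\to1$.

Run the chain at strength one below tier $T$. Since $\mathcal R_1(r)>r$ on $[z_c,1)$, a bounded number of quiet tiers brings $S_t=\sum_s(1-X_{t,s})$ below any fixed $\epsilon$.

At strength one, $1-\Phi_s(X_t)\le mS_t^2$. So, by Jensen's inequality, $\min(1,m|\mathcal S|S_t)$ is a supermartingale along the chain. At $t=1$ it bounds the final producer's conditional failure probability. Thus $\liminf_T\Pr(B_T)\ge1-m|\mathcal S|\epsilon$ for every $\epsilon$. ∎

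PROOF OF PROPOSITION 1: If $x<x_c$, then $\mathcal R_x(r)<r$ for all $r>0$. In the block $[T,2T]$, a bounded number of quiet tiers brings $\max X$ below $r_0$. The end of the proof of Lemma 2 shows that the block fails with probability tending to one. So $\rho_\infty(x)=0$. Using rational $x$ and monotonicity gives the almost sure statement.

If $x>x_c$, apply (3) with a small fixed $\epsilon$. Since $r(x)>z_c$, Hoeffding's inequality verifies the hypothesis of Lemma 5. Lemmas 3 and 4 give smoothness on each $[x_c+\epsilon,1]$. ∎

### C. *A Criterion for Collapse*

Let $Z_t$ be independent standard normals. For a finitely supported $g:\mathbb Z\to[0,\infty)$, define

$$D(g)=\sum_t(g_{t+1}-g_t)^2,\qquad W(g)=a\sigma\sum_tg_t^2\sqrt{H_t}\,Z_t .$$

LEMMA 6: *Let $x=x_c$, $\delta=\alpha/100$, and $d-T\le T^{\alpha/3+\delta}$. Let $\mathcal T$ be a family of at most $T^\delta$ nonzero functions $g$ supported in $[T+J,d-J-1]$, with $J$ as in Lemma 2. For large $T$, the block $[T,d]$ fails with probability at least*

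$$\Pr\big(W(g)<-(1+T^{-\delta})D(g)\text{ for some }g\in\mathcal T\big)-T^{-\delta}.$$

PROOF: Both $D$ and $W$ are quadratic in $g$, so normalize $\max g=1$. With $K=d-T$, the Cauchy–Schwarz inequality gives $D(g)\ge1/K$.

*Step 1: Gaussian coupling.* Generate each binomial count by quantile coupling from an independent standard normal $Z_{t,s}$. Define $Z_t$ by $\sqrt{H_t}Z_t=\sum_s\nu_sZ_{t,s}/\sqrt{M_{t,s}}$.

We use the mean central limit theorem (Goldstein 2010). For $M$ independent copies of a centered $Y$ with variance $v$, the $L^1$ Wasserstein distance from the standardized sum to the standard normal is at most $\mathbb E|Y|^3/(v^{3/2}\sqrt M)$. Quantile coupling attains this distance. With $p=\Phi_s(X_{t+1})$, it follows that, conditionally on the upstream tiers,

$$\mathbb E\Big|\xi_{t,s}-\sqrt{p(1-p)/M_{t,s}}\,Z_{t,s}\Big|\le1/M_{t,s}.$$

Let $A_t$ be the event that $|u_{t+1}|\le\eta$ and $\|w_{t+1}\|\le T^{-\alpha/2+\delta}$, where $\eta=T^{-10\delta}$. On $A_t$ we have $p=r_c+O(\eta)$. By (2), $\mathbf 1_{A_t}(\zeta_t-\sigma\sqrt{H_t}Z_t)$ is a sum of two terms. One has mean absolute value at most $CT^{-\alpha+2\delta}$. The other is a martingale difference with variance at most $C\eta^2T^{-\alpha+\delta}$. Therefore

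$$\mathbb E\Big|\sum_tg_t^2\mathbf 1_{A_t}\big(\zeta_t-\sigma\sqrt{H_t}Z_t\big)\Big|\le CKT^{-\alpha+2\delta}+C\eta\sqrt{KT^{-\alpha+\delta}}\le\frac{CT^{-8\delta}}K .$$

Outside an event of probability $CT^{-6\delta}$, the sum on the left has absolute value at most $T^{-\delta}D(g)/(2a)$ for every $g\in\mathcal T$.

*Step 2: A surviving path bounds the noise.* Exclude this event and that of Lemma 2, and suppose $X_T\ne0$. By Lemmas 1 and 2, $|u_t|\le\eta$ on $[T+J,d-J]$, and $A_t$ holds on the support of each $g$. There, (2) gives

$$\zeta_t\ge u_t-u_{t+1}+a'u_{t+1}^2,\qquad a'=a-C\eta .$$

Write $\nabla_t=g_{t+1}-g_t$. Summing by parts and completing the square,

$$\sum_tg_t^2\zeta_t\ \ge\ \sum_t\Big[a'g_t^2u_{t+1}^2+(2g_t\nabla_t+\nabla_t^2)u_{t+1}\Big]\ \ge\ -\Big(\frac1{a'}+\eta\Big)D(g).$$

With Step 1, this gives $W(g)\ge-(1+T^{-\delta})D(g)$ for all $g\in\mathcal T$. ∎

### D. *Proof of Theorem 2*

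Fix $0<\delta'<\min(\alpha/100,\,1-\alpha/3)$ and let $K=\lceil T^{\alpha/3+\delta'}\rceil$. Place $\lfloor T/K\rfloor$ nonoverlapping blocks of length $K$ in $[T,2T]$. In each block, let $g$ be a tent of height one on the middle half. Then

$$D(g)=O(1/K),\qquad \operatorname{Var}W(g)\ge KT^{-\alpha-o(1)},$$

so $D(g)^2/\operatorname{Var}W(g)\to0$. By Lemma 6, each block fails with probability at least $1/3$ when $T$ is large. Hence

$$\rho_{2T}(x_c)\le(2/3)^{\lfloor T/K\rfloor},\tag{4}$$

which is negligible.

Choose $C_0\ge1$ so that depth $T\ge2$ involves at most $T^{C_0}$ links. Given $d$, take $T=\lfloor d^{\gamma/C_0}\rfloor$, with $\gamma$ from Lemma 3. Raising the strength from $x_c$ to $x_c+d^{-\gamma}$ multiplies the probability of any configuration of these links by at most $(1+d^{-\gamma}/x_c)^{d^\gamma}$. So for $x\le x_c+d^{-\gamma}$,

$$\rho_d(x)\le\rho_T(x_c+d^{-\gamma})\le e^{1/x_c}\rho_T(x_c).$$

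This is negligible in $d$ by (4). Lemma 3 covers all larger $x$. Thus $\rho_d-\rho_{d+1}$ is uniformly negligible on $[0,1]$, and Lemma 4 applies. ∎

### E. *Proof of Theorem 1(ii)*

It suffices to show that $\rho_\infty(x_c)=0$. Both limit functions are upper semicontinuous, so Proposition 1 then gives continuity.

Divergence of the series implies that $\ell_t\le2\log\log t$ infinitely often, so $\alpha\le3$. By (4), we may assume $\alpha=3$.

*Claim.* Let $k$ be large and $\log T\ge e^{k/2}$. If $L_t\le k$ throughout the block $[T,\lfloor Te^{5k}\rfloor]$, then the block fails with probability at least $cke^{-k}$.

To prove this, let $f(v)=(\operatorname{sech}(v/2)-\operatorname{sech}(k/2))_+$. For $\omega$ on a grid of spacing $k^{-1/2}$ in $\log T+[2k,3k]$, set

$$g_t^\omega=\sqrt t\,f(\log t-\omega).$$

Since $e^{5k}\le(\log T)^{10}$, Lemma 6 applies to this family. By the Cauchy–Schwarz inequality and a change of variables,

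$$D(g^\omega)\le\int(f'+f/2)^2=\int\big(f'^2+f^2/4\big)\le\tfrac43 .$$

We have $a^2\sigma^2H_t=1/(3t^3L_t)\ge1/(3kt^3)$. So in law $W=W_1+W_2$, where the two are independent centered Gaussian processes and $W_1$ uses the variances $1/(3kt^3)$. Comparing sums with integrals,

$$\operatorname{Cov}\big(W_1(g^\omega),W_1(g^{\omega'})\big)=\frac1{3k}\Big[\int\operatorname{sech}^2\frac v2\,\operatorname{sech}^2\frac{v+\omega-\omega'}2\,dv+O(e^{-k/2})\Big].$$

The variances are thus $\frac8{9k}(1+O(e^{-k/2}))$. At distinct grid points, the correlation $\varrho$ satisfies $1-\varrho\ge c\min(1,|\omega-\omega'|^2)$.

Let $Y_\omega$ be $W_1(g^\omega)$ standardized, and let $b=\sqrt{2k+1}$. If $Y_\omega<-b$, then $W_1(g^\omega)<-\frac43(1+T^{-\delta})$. The probability $q=\Pr(Y_\omega<-b)$ is of order $k^{-1/2}e^{-k}$. Since $e^{z^2/2}\Pr(Z>z)$ decreases in $z$ for a standard normal $Z$,

$$\Pr(Y_\omega<-b,\ Y_{\omega'}<-b)\le\Pr(Y_\omega+Y_{\omega'}<-2b)\le q\,e^{-b^2(1-\varrho)/4}.$$

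The sum of the right side over $\omega'$ is at most $q\big(\sum_{j\in\mathbb Z}e^{-cj^2}+Ck^{3/2}e^{-ck}\big)\le Cq$.

Let $S$ count the $\omega$ with $Y_\omega<-b$. Then $\mathbb ES\ge cke^{-k}$ and $\mathbb ES^2\le C\,\mathbb ES$, so $\Pr(S>0)\ge cke^{-k}$. Given $W_1$ and one such $\omega$, we have $W_2(g^\omega)\le0$ with probability at least $1/2$. Since $T^{-\delta}=o(e^{-k})$, Lemma 6 proves the claim.

Now put $k_t=\max(k_0,\lceil\ell_t\rceil)$ for a large integer $k_0$, so that $\sum_te^{-k_t}/t=\infty$. The set

$$I_k=\{t:k_t=k,\ \log t\ge e^{k/2}\}$$

is an interval of integers. Let $\Lambda_k=\sum_{t\in I_k}1/t$. Tiers outside every $I_k$ contribute at most $\sum_k(1+e^{k/2})e^{-k}<\infty$ to the series. Hence $\sum_k\Lambda_ke^{-k}=\infty$.

Each $I_k$ contains at least $\Lambda_k/(6k)-1$ disjoint blocks of the kind in the claim. These blocks fail independently, and their failure probabilities sum to infinity. So one of them fails almost surely. ∎

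### F. *Proof of Theorem 1(i)*

Here $\ell_t\to\infty$ and $\alpha\ge3$. Replacing $\ell_t$ by $\min(\ell_t,2\log\log t)$ for large $t$ preserves the hypotheses.

*Step 1: A slowly varying minorant.* Start with $k_t=\ell_t$ at some large tier, and then define

$$k_t^3=\min\{\ell_t^3,\ k_{t-1}^3+1/t\}.$$

Then $k_t\le L_t$ and $0\le k_{t+1}-k_t\le1/(3tk_t^2)$. Moreover,

$$\sum_te^{-k_t}/t<\infty.\tag{5}$$

Indeed, the terms with $k_t=\ell_t$ are summable by hypothesis. Each other term is at most the integral of $\exp(-v^{1/3})$ over $[k_{t-1}^3,k_t^3]$. In particular, $k_t\to\infty$.

*Step 2: A Lyapunov function.* Let $V(y)=\frac16-\frac12y^2+\frac13y^3$, so that $V'=-(y-y^2)$ and $V(1)=0$. Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For large $k$, define

$$G_k=e^{6(k-1)V},\qquad \psi_k(y)=\int_y^\infty G_k(z)\,\chi\big(\sqrt k(z-1)\big)\,dz,\qquad \Psi_k=\sqrt k\,e^{-k}\psi_k .$$

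The function $\Psi_k$ is nonnegative and vanishes for $y\ge2$. It and its first three derivatives are $O(k^3)$ uniformly on $\mathbb R$. Integrating over $[k^{-1/2},2k^{-1/2}]$ shows that $\Psi_k(y)\ge e^{-13}$ for $y\le k^{-1/2}$.

We claim that for $L\ge k$ and $y\ge\frac12k^{-1/2}$,

$$(y-y^2)\Psi_k'+\frac1{6L}\Psi_k''+k^{-2}\Psi_k\le Ce^{-k}.\tag{6}$$

Consider the left side with $\psi_k$ in place of $\Psi_k$.

- If $y\le1-k^{-1/2}$, its first two terms equal $(y-y^2)G_k\big(\frac{k-1}L-1\big)\le-\frac14k^{-3/2}G_k$. Since $\psi_k\le2G_k$, the total is negative.
- If $|y-1|\le k^{-1/2}$, then $\psi_k$, $\psi_k'$, and $\psi_k''$ are $O(k^{-1/2})$, $O(1)$, and $O(k^{1/2})$. The total is $O(k^{-1/2})$.
- For larger $y$, it is zero.

This proves (6). For $y\ge0$, differentiation under the integral also gives $\partial_k\psi_k\ge-Ck^{-3/2}$, because $V\ge0$ there. So $-\partial_k\Psi_k\le\Psi_k+Ce^{-k}$. By Gronwall's inequality and Step 1,

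$$\Big(1-\frac1{tk_t^2}\Big)\Psi_{k_t}(y)\le\Psi_{k_{t+1}}(y)+\frac{Ce^{-k_t}}t.\tag{7}$$

*Step 3: Survival.* Let $x=x_c$ and $y_t=1+atu_t$. Run the chain from $d$ down to a large $T$. Stop at the first tier that is not quiet or has $y_t\le k_t^{-1/2}$. Before stopping, Lemma 1 gives $\|w_t\|\le t^{-3/2+o(1)}$.

Suppose the chain has not stopped by tier $t+1$, and write $y=y_{t+1}$. If $y\le3$, then (2) gives

$$y_t-y=\frac{y-y^2}t+at\,\nu\cdot\xi_t+O(t^{-2+o(1)}).$$

Conditionally, the noise term has mean zero, variance $(1+O(1/t))/(3tL_t)$, and third absolute moment $O(t^{-3/2})$. Since $k_t\le2\log\log t$, Taylor's theorem with (6) and (7) yields

$$\mathbb E\big[\Psi_{k_t}(y_t)\mid X_{t+1}\big]\le\Psi_{k_{t+1}}(y)+Ce^{-k_t}/t+t^{-5/4}.$$

The same bound holds if $y>3$. In that case (2) and the monotonicity of $\mathcal R$ give $y_t\ge2$ whenever tier $t$ is quiet.

Initially $\Psi_{k_d}(y_d)=0$. By optional stopping, the probability that the chain stops by tier $T$ is at most

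$$C\sum_{t\ge T}\big(e^{-k_t}/t+t^{-5/4}\big).$$

By (5), this tends to zero uniformly in $d$. If the chain does not stop, then $\min X_T\ge r_c-O(1/T)>z_c$. Lemma 5 completes the proof. ∎

### G. *Proof of Theorem 3*

*Step 1: Clusters.* For $t\ge1$, let each pool in tier $2t$ have $M+t$ firms. Give every firm in an even tier, including the final producer, $mn$ dedicated suppliers $(j,k)$ in the next tier. These draw their own suppliers from the pools of the following tier.

With probability $1-\lambda$, the dedicated suppliers draw independently. With probability $\lambda$, the firm is *clustered*: for each $k$, the suppliers $(1,k),\dots,(m,k)$ make one common draw. All links still operate independently.

A draw containing $K_j$ functional producers of each input $j$ makes its user functional with probability $\theta=\prod_j(1-(1-x)^{K_j})$. For independent copies $\theta_1,\dots,\theta_n$, let $Y=1-\prod_k(1-x\theta_k)$. A clustered firm is functional with probability $\mathbb E[Y^m]$, and an ordinary firm with probability $(\mathbb EY)^m$.

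The even tiers therefore form a binomial chain as in Section A. Its map satisfies (F1) with $Q$ uniform, by symmetry and because $\Pr(Y>0)\le n(nr)^m$ on the diagonal. Write $\mathcal C_x(r)$ for $\mathbb E[Y^m]$ when all shares equal $r$. The diagonal map is

$$\mathcal R_x^\lambda=(1-\lambda)\,\mathcal R_x\circ\mathcal R_x+\lambda\,\mathcal C_x .$$

Hölder's inequality gives $(\mathbb EY)^m\le\mathbb E[Y^m]\Pr(Y>0)$. Since $\Pr(Y=0)\ge(1-r)^{n^2}$,

$$\mathcal C_x(r)\ge\big(1+(1-r)^{n^2}\big)\,\mathcal R_x(\mathcal R_x(r)).\tag{8}$$

*Step 2: (F2) and (F3) hold for small $\lambda>0$.* Let $x'$ be the least strength at which $\mathcal R_x^\lambda$ has a positive fixed point. For $x\ge x'$, let $r^\lambda(x)$ be its largest fixed point. Then $\mathcal R^\lambda_{x'}(r)\le r$ for all $r$. By (8), $x'<x_c$, and $r^\lambda(x)>r(x)$ for $x_c\le x<1$.

Fix a small open rectangle $U$ around $(x_c,r_c)$. For small $\lambda$, we have $\partial_r^2\mathcal R^\lambda<0$ and $\partial_x\mathcal R^\lambda\ge c$ on $U$. Positive fixed points are bounded away from zero. By compactness, as $\lambda\to0$, $x'$ tends to $x_c$ and every positive fixed point at $x'$ tends to $r_c$. Strict concavity makes this fixed point $r'$ unique. So (F2) holds at $(x',r')$.

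For (F3), consider $x\ge x'$ and $r\ge r^\lambda(x)$. Inside $U$, we have $\mathcal R_x^\lambda(r')\ge r'+c(x-x')$ and $\mathcal R_x^\lambda(r)\le r$. Concavity then bounds the slope at $r$ by $1-c(x-x')$.

Outside $U$, every limit of such pairs as $\lambda\to0$ satisfies $x\ge x_c$, $r\ge r(x)$, and $(x,r)\ne(x_c,r_c)$. There $(\mathcal R_x\circ\mathcal R_x)'<1$ by (1). Compactness bounds the slope by $1-c$ for small $\lambda$. Fix such a $\lambda$.

*Step 3: A smooth network.* The proof of Theorem 2 now applies to this chain, with $\alpha=1$. It covers odd depths too, since $\rho_d-\rho_{d+1}$ is at most a difference between consecutive even depths. So almost every realization satisfies part (ii).

Apply (3) to this chain at strength $x_c>x'$, with a small fixed $\epsilon$. The probability that any tier has $\|\xi_t\|>\epsilon^3$ is at most $C\sum_te^{-2\epsilon^6(M+t)}$, which tends to zero as $M\to\infty$. Since $r^\lambda(x_c)>r_c$, expected limit reliability at $x_c$ exceeds $r_c$ for large $M$. Fix a realization satisfying (ii) whose limit reliability $q$ has $q(x_c)>r_c$.

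*Step 4: Dominance.* Take a clustered final producer whose $n$ clusters have disjoint sets of suppliers. Make each of those suppliers the root of its own supply tree of height $h$. Make each leaf the root of a separate copy of the network from Step 3. The limit reliability is

$$\mathcal C_x\big(\mathcal R_x^{\circ h}(q(x))\big).\tag{9}$$

Composition with a polynomial preserves (ii), and tiers still grow linearly. Since $1-r(x)\ge(1-x)^n$, inequality (8) gives

$$\mathcal C_x(r(x))\ge r(x)+r_c(1-x)^{n^3}\qquad(x\ge x_c).\tag{10}$$

Near $x=1$, both $1-q(x)$ and $1-r(x)$ are $O(1-x)$. The first bound holds because $q$ is Lipschitz and $q(1)=1$. The second holds because $z=xr(x)$ solves $z/F(z)=x$, and $z/F(z)$ has slope one at $z=1$.

The map $\mathcal R_x$ sends $[\min(q(x),r(x)),\,r(x)]$ into itself. Its slope there is at most $mn(1-xr)\le C(1-x)$. Hence

$$r(x)-\mathcal R_x^{\circ h}(q(x))\le(C(1-x))^h .$$

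By (10) and the Lipschitz continuity of $\mathcal C_x$, there is $\bar x<1$ such that (9) exceeds $r(x)$ on $[\bar x,1)$ for every $h>n^3$.

On $[x_c,\bar x]$ we have $q(x)\ge r_c$, and $\mathcal R_x^{\circ h}(r_c)$ increases to $r(x)$ uniformly by Dini's theorem. So, by (10), (9) exceeds $r(x)$ there too when $h$ is large. Finally, (9) equals one at $x=1$ and, by continuity, is positive slightly below $x_c$. ∎

### H. *Proof of Proposition 2*

Let $0<x\le x_c$ and $\varphi(p)=-\log(1-xp)$. For a firm $v$, let $\theta_v$ be its probability of being functional given the states of the next tier. Let $p_v$ be that probability given the tier after. If $S_j$ is its set of potential suppliers of input $j$, then

$$p_v=\prod_j\Big[1-\prod_{v'\in S_j}(1-x\theta_{v'})\Big].$$

Define $r\in[0,1]$ so that $\varphi(r)$ is the average of $\varphi(\theta_{v'})$ over the $mn$ suppliers. Since $z\mapsto1-e^{-nz}$ is log-concave, $p_v\le F(xr)\le xr/x_c$. Convexity of $\varphi$ and $\varphi(0)=0$ give $\varphi(p_v)\le(x/x_c)\varphi(r)$.

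Given the states two tiers upstream, the suppliers' states are independent. Switching one on raises $\theta_v$ by an amount in $[0,x]$. The Efron–Stein inequality therefore gives, conditionally,

$$\operatorname{Var}\theta_v\le x\sum_{v'}\theta_{v'}\frac{\partial p_v}{\partial\theta_{v'}}\le mxp_v\le m\varphi(p_v).$$

The middle inequality holds because, for each input, exactly one delivery is no more likely than at least one.

Since $\varphi''\le x_c^2/(1-x_c)^2$, Taylor's theorem yields

$$\mathbb E\varphi(\theta_v)\le(1+\beta)\,\mathbb E\varphi(p_v)\le(1+\beta)\frac x{x_c}\max_{v'}\mathbb E\varphi(\theta_{v'}).$$

If $x<x_c/(1+\beta)$, iteration and $\varphi(p)\ge xp$ show that reliability decays geometrically in depth. Finally, evaluating $z/F(z)$ at $z=1/n$ gives $x_c\le(1-e^{-1})^{-m}/n$, so $\beta=O(n^{-2})$. ∎
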